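# One-Pass SGD Aligns Bias and Variance: A Pointwise Law for Cross-Entropy Training in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2023) observed that, in ensembles of deep classifiers, the variance at a correctly classified test point is roughly proportional to the squared bias. They left open an explanation that starts from the training algorithm. We give one for classifiers with a bounded universal kernel $k$, such as infinitely wide ReLU networks, trained with cross-entropy by one-pass SGD with constant learning rate $\eta$ and batch size $B$. Suppose that the label probabilities have integrable logarithms, that $\eta\sup k\le2$, and that $\eta\sup k/B$ is below an absolute constant. Then, at most late times and most test inputs,
$$\operatorname{Vari}(x)\approx\frac{\eta\,k(x,x)}{2B}\sum_j h_j(x)^2\operatorname{Bias}^2(x,j),$$
where $h$ is the ensemble mean. The bound on the relative error depends only on the two step-size quantities above. It is uniform over data distributions, numbers of classes and confidence levels. The proof rests on a dimension-free, time-uniform linearization of SGD, valid as long as the ensemble does not badly underestimate any label probability. A kernel of rank two shows that the law can fail without universality.

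## 1 Introduction

Bias and variance are usually presented as competing parts of the test error. Chen et al. (2023) measured them one test example at a time and found that, in large classifiers, they move together. On correctly classified points,
$$\log\operatorname{Vari}(x)\approx\log\operatorname{Bias}^2(x,y)+E \tag{1}$$
over many orders of magnitude. On the remaining points the variance falls below this line. Small networks do not show the pattern.

Their two explanations begin with assumptions on the trained ensemble, and neither gives (1) at high confidence. The first assumes calibration and identifies the label-averaged gap $\operatorname{Bias}^2-\operatorname{Vari}$ with an uncertainty term. At confidence $1-s$, that term is typically of order $s$, while the squared bias in (1) is of order $s^2$. The second assumes neural collapse with Gumbel noise. It bounds $\operatorname{Bias}^2/\operatorname{Vari}$ for two classes, but the lower bound vanishes as confidence grows. They list an end-to-end analysis, for example in the neural tangent kernel (NTK) regime, and a multi-class theory as open directions.

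This paper derives (1), including its intercept, for one-pass SGD on a universal kernel under the conditions in the abstract. Write $\gamma=\eta/B$. Up to the step-size errors in Corollary 3.3, the following hold at most late times and most test inputs.

**Bias-Variance Alignment.** For every label $y$,
$$\tfrac12h_y(x)^2\,\gamma k(x,x)\ \lesssim\ \frac{\operatorname{Vari}(x)}{\operatorname{Bias}^2(x,y)}\ \lesssim\ \gamma k(x,x). \tag{2}$$
When $k(x,x)$ is constant, confident correct predictions therefore lie in a band of slope one in the log-log plot, however small their bias is. The intercept is $\log(\eta k(x,x)/B)+O(1)$.

**Upper Bounded Variance.** The upper bound in (2) does not involve $h_y$. Misclassified points therefore cannot lie above the band.

| Assumptions (all with small $\gamma\sup k$) | Time | Finding | Ref. |
|---|---|---|---|
| Universal kernel, integrable log-probabilities | Long run | Limit law, variance formula, nearly Gaussian logits | Thm. 3.2 |
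| A kernel of rank two | Long run | The formula fails in both directions | Prop. 3.4 |
| Any bounded features, fixed initialization, one-sided calibration during training | Every step | Dimension-free linearization, upper bounded variance | Thm. 4.1, Cor. 4.2 |

*Table 1: Summary of results.*

Section 3 states the alignment law, and Section 4 states the finite-time theorem behind it. Limitations and proofs are in the appendix.

Our main contributions are: (1) We prove a pointwise alignment law with an explicit constant, for any number of classes. It assumes nothing about the trained ensemble, and the true logits need not belong to the kernel's function space. (2) We prove that the limiting logit fluctuations are nearly Gaussian, with a variance that does not depend on the data to leading order. (3) We linearize cross-entropy SGD under a one-sided calibration bound, with an error free of the dimension, the time horizon, the Hessian spectrum and the smallest label probability.

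## 2 Background and Related Work

### 2.1 Background on SGD and the bias-variance decomposition

Let $X\sim\mu$ take values in a measurable space, let $Y\in[K]$, and put $p_j(x)=\mathbb P(Y=j\mid X=x)$. The model has measurable features $\phi_1(x),\dots,\phi_K(x)$ in a separable Hilbert space $\mathcal H$. Write
$$\Phi(x)\theta=(\langle\theta,\phi_j(x)\rangle)_{j\in[K]},\qquad d_{ij}(x)=\phi_i(x)-\phi_j(x),\qquad r(x)=\max_{i,j}\|d_{ij}(x)\|,$$
and assume $r(x)\le R$ for all $x$.

The examples $(X_a,Y_a)_{a\ge1}$ are i.i.d., and batch $t$ is $I_t=\{tB+1,\dots,(t+1)B\}$. Starting from $\theta_0=0$, SGD on the cross-entropy loss is
$$q_t(x)=\operatorname{softmax}\big(b_t(x)+\Phi(x)\theta_t\big),\qquad \theta_{t+1}=\theta_t+\gamma\sum_{a\in I_t}\Phi(X_a)^*\big(e_{Y_a}-q_t(X_a)\big). \tag{3}$$
In ordinary training the offset $b_t$ is the initial logit function $f_0$. We allow it to depend on $t$ for use in the proofs.

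A *kernel classifier* has $\phi_j(x)=\psi(x)\otimes e_j$ and kernel $k(x,x')=\langle\psi(x),\psi(x')\rangle$. Then $r(x)^2=2k(x,x)$, and we take $R^2=2\sup_xk(x,x)$. This is the infinite-width limit of a network in the NTK parametrization (Jacot et al., 2018; Yang and Littwin, 2021).

**Definition 2.1 (Bias and variance).** Let $h_t(x)=\mathbb E\,q_t(x)$, where the expectation is over the initialization and the training data. As in Chen et al. (2023),
$$\operatorname{Bias}_t^2(x,y)=\|h_t(x)-e_y\|_2^2,\qquad \operatorname{Vari}_t(x)=\mathbb E\|q_t(x)-h_t(x)\|_2^2 .$$

The step size enters through
$$\varepsilon=\gamma R^2,\qquad\lambda=\eta R^2/4 .$$
The loss is $R^2/4$-smooth, and **we assume the usual stability condition $\lambda\le1$ throughout**. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. $W_1$ is the Wasserstein distance, taken with the $\ell_1$ metric on the simplex.

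### 2.2 Related work

**Bias, variance and calibration.** Neal et al. (2018) and Yang et al. (2020) measured aggregate bias and variance in deep networks. Jiang et al. (2022) and Chen et al. (2023) deduce relations between error and ensemble spread from calibration. Babichev and Bach (2018) observed that, with a universal kernel, a stationary law of constant-step SGD must have the correct mean prediction. Part (a) of Theorem 3.2 is a form of their observation that does not presuppose a stationary law. Our main concern is the fluctuation around that mean.

**Constant-step SGD.** For a fixed problem and $\eta\to0$, the stationary law is asymptotically Gaussian, with a covariance that solves a Lyapunov equation (Pflug, 1986; see also Mandt et al., 2017, and Dieuleveut et al., 2020). It is well known that the solution is $\frac{\eta}{2B}I$ when the noise covariance equals the Hessian (see Jastrzębski et al., 2017). This calculation predicts our constant.

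Existing quantitative results do not give it uniformly over confidence levels. The concentration bounds of Merad and Gaïffas (2023) and the Gaussian approximations of Wang et al. (2026) and Seo (2026) depend on a strong convexity or contraction constant, and the latter two also depend on the dimension. In our setting the dimension is typically infinite, and the curvature vanishes at exactly the confident points that (1) describes.

**Tools.** We use the energy balance of adaptive filtering (Hassibi et al., 1996), the non-expansiveness of convex gradient steps (Hardt et al., 2016), and a self-concordance estimate in the spirit of Bach (2010). We adapt the martingale proof of the inequality of Efron and Stein (1981), and pass to exponential moments as in Aida and Stroock (1994).

## 3 SGD on a Universal Kernel Implies Bias-Variance Alignment

### 3.1 The alignment law

**Assumption 3.1.** The model is a kernel classifier with $b_t=f_0$, and:

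1. The functions $\langle w,\psi(\cdot)\rangle$ are dense in $L^1(\mu)$.
2. $\mathbb E|\log p_j(X)|<\infty$ for every $j$.
3. $f_0$ is a jointly measurable random function, independent of the data, with $\mathbb E\|f_0(X)\|_\infty<\infty$.

On the sphere, the NTK of a fully connected ReLU network with biases has the same function space as the Laplace kernel (Geifman et al., 2020; Chen and Xu, 2021). It therefore satisfies the first condition for every Borel $\mu$. The usual Gaussian initialization satisfies the third.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $\varepsilon\le c$. There are probability laws $\nu_x$ on the open simplex, not depending on $f_0$, such that*
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\int W_1\big(\operatorname{Law}(q_t(x)),\nu_x\big)\,d\mu(x)=0. \tag{4}$$
*For $\mu$-almost every $x$, a prediction $q\sim\nu_x$ has the following properties, where $p=p(x)$.*

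*(a) $\mathbb E\,q=p$.*

*(b) For every class $j$,*
$$\operatorname{Var}(q_j)=\rho_j(x)\,\frac{\gamma k(x,x)}2\,p_j^2\,\|p-e_j\|_2^2,\qquad 1-C\sqrt\varepsilon\le\rho_j(x)\le1+\lambda+C\sqrt\varepsilon .$$

*(c) For $i\ne j$, the law of $\big(\log\frac{q_i}{q_j}-\log\frac{p_i}{p_j}\big)\big/\sqrt{\gamma k(x,x)}$ is within $W_1$-distance $C(\sqrt\varepsilon+\lambda)$ of $\mathcal N(0,1)$.*

To express this in terms of the trained ensemble, define $\rho_t(x)$ by
$$\operatorname{Vari}_t(x)=\rho_t(x)\,\frac{\gamma k(x,x)}2\sum_jh_{t,j}(x)^2\operatorname{Bias}_t^2(x,j). \tag{5}$$

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, there is a set of times of density one along which the following holds on a set of inputs whose $\mu$-measure tends to one. We have $1-C\sqrt\varepsilon\le\rho_t(x)\le1+\lambda+C\sqrt\varepsilon$, and for every label $y$,*
$$(1-C\sqrt\varepsilon)\,\frac{h_{t,y}(x)^2}2\ \le\ \frac{\operatorname{Vari}_t(x)}{\gamma k(x,x)\operatorname{Bias}^2_t(x,y)}\ \le\ 1+\lambda+C\sqrt\varepsilon .$$

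The errors here are relative. One fixed learning rate gives the same limiting accuracy at a point with squared bias $10^{-2}$ and at a point with squared bias $10^{-20}$. If $\mu$ has no atoms, the test input is almost surely absent from the training data.

The mechanism is a cancellation. At a confident input, surprising labels are rare, so little noise enters the weights. The loss is also flat there, so that noise is removed slowly. For cross-entropy at a calibrated prediction the two rates are equal. The logit variance is thus the same at every confidence level, and the softmax turns it into a constant relative variance of the small probabilities.

### 3.2 Role of over-parameterization

The cancellation needs a model rich enough to be calibrated at each input. Without the density condition, it can fail by any factor within a single model.

**Proposition 3.4.** *Let $K=2$, $B=1$ and $f_0=0$. For every $M>1$ there are a kernel of rank two on four inputs, a distribution with positive label probabilities, and inputs $x,x'$ with $k(x,x)=k(x',x')=\sup k=1$, such that for every sufficiently small $\eta$ and all sufficiently large $t$,*
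$$\rho_t(x)\le1/M\qquad\text{and}\qquad\rho_t(x')\ge M .$$

## 4 One-Sided Calibration Implies a Uniform Linearization

We now allow arbitrary features and any finite horizon $T$. The Hessian of the loss at input $x$ and prediction $q$ does not depend on the label. It is the covariance of $\phi_j(x)$ under $j\sim q$:
$$H(x,q)=\tfrac12\sum_{i,j}q_iq_j\,d_{ij}(x)\otimes d_{ij}(x),\qquad0\preceq H(x,q)\preceq\tfrac{R^2}4I. \tag{6}$$
We linearize SGD around the ensemble's mean prediction. For $a\in I_t$, put
$$\bar g_a=\Phi(X_a)^*(e_{Y_a}-h_t(X_a)),\qquad\bar H_t=\sum_{a\in I_t}H(X_a,h_t(X_a)),$$
and define
$$\zeta_0=0,\qquad\zeta_{t+1}=(I-\gamma\bar H_t)\zeta_t+\gamma\sum_{a\in I_t}(\bar g_a-\mathbb E\bar g_a).$$
For a direction $v$, define backwards in time
$$\bar u_T=v,\qquad\bar u_t=(I-\gamma\bar H_t)\bar u_{t+1},\qquad\omega_t=\mathbb E\|\bar u_{t+1}\|^2-\mathbb E\|\bar u_t\|^2\ge0 .$$
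The weight $\omega_t$ measures how much step $t$ matters in direction $v$. The weights sum to $\|v\|^2-\mathbb E\|\bar u_0\|^2$.

**Theorem 4.1.** *Let the offsets $b_t$ be deterministic. Suppose that for all $t<T$, all $j$ and $\mu$-almost all $x$,*
$$\alpha_t\,h_{t,j}(x)\le p_j(x)\le\beta_t\,h_{t,j}(x),$$
*where $\alpha_t\ge0$, $\beta_t\le m$, $m\ge1$ and $m\varepsilon\le c$. Put $\sigma^2=2m\gamma$ and $\xi_T=\theta_T-\mathbb E\theta_T$. Then, for every $v\in\mathcal H$:*

*(a) $\mathbb E\,e^{\langle v,\xi_T\rangle}\le e^{4\sigma^2\|v\|^2}$ whenever $\|v\|\le1/(2\sigma)$.*

*(b) $\|\langle v,\xi_T-\zeta_T\rangle\|_{L^2}\le C\sigma^2R\|v\|$.*

*(c) $\displaystyle\frac\gamma2\sum_{t<T}\alpha_t\omega_t\le\mathbb E\langle v,\zeta_T\rangle^2\le\frac\gamma{2-\lambda}\sum_{t<T}\beta_t\omega_t$.*

One may take $\alpha_t=0$, so the only real hypothesis is that the ensemble never underestimates a label probability by more than the factor $m$.

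**Corollary 4.2.** *For a kernel classifier under the hypotheses of Theorem 4.1, fix any input $x$. Put $h=h_T(x)$ and $v_i=\psi(x)\otimes(e_i-h)$. Then*
$$\Big|\sqrt{\operatorname{Var}q_{T,i}(x)}-h_i\|\langle v_i,\zeta_T\rangle\|_{L^2}\Big|\le Cm\gamma R\,h_i\|v_i\|. \tag{7}$$
*In particular, $\operatorname{Vari}_T(x)\le Cm\gamma\,k(x,x)\operatorname{Bias}_T^2(x,y)$ for every $y$.*

This corollary needs neither universality nor positive label probabilities. It covers many passes over a fixed training set with hard labels, sampled with replacement, provided the ensemble keeps probability at least $1/m$ on each training label.

Two ideas drive the proof of Theorem 4.1. The first is a deterministic inequality, valid along every data sequence. The squared influences of all examples and all possible labels, weighted by the model's own predicted probabilities, sum to at most $2\gamma$ in each unit direction. The second is to reveal the data from last to first. In that order the prediction made at a step is independent of everything revealed so far, which lets us exchange the model's probabilities for the true ones.

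Ordinary training need not satisfy the hypothesis of Theorem 4.1. To prove Theorem 3.2, we build an auxiliary run whose offsets keep it exactly calibrated. We apply Theorem 4.1 to that run and show that ordinary training tracks it.

## 5 Conclusion

For one-pass cross-entropy training on a universal kernel with a small constant step, bias-variance alignment is a long-run consequence of gradient noise. Its slope is one, and its intercept is set by $\eta k(x,x)/B$. The law makes a testable prediction in this regime: to leading order, doubling $\eta/B$ doubles the variance at each test point and leaves its bias unchanged.

# Appendix

## A Limitations

- Features are fixed, and Theorem 3.2 uses fresh samples and a constant learning rate. The experiments of Chen et al. (2023) use finite networks trained on finite datasets. We do not prove that the same mechanism dominates there.
- The condition $\varepsilon\le c$ makes the proportionality constant small. We do not reach the constants near one seen in those experiments.
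- The convergence in (4) is averaged over time and comes with no rate. The time needed depends on the distribution.

## B Proofs of Theorem 4.1 and Corollary 4.2

Write $t(a)$ for the batch containing example $a$, and put
$$q_a=q_{t(a)}(X_a),\qquad g_{aj}=\Phi(X_a)^*(e_j-q_a),\qquad H_t=\sum_{a\in I_t}H(X_a,q_a)=\sum_{a\in I_t}\sum_jq_{aj}\,g_{aj}\otimes g_{aj}.$$
Sums over $a$ run up to $TB$. We have $\|g_{aj}\|\le R$, so each $\theta_t$ is bounded. Also $0\preceq\gamma H_t\preceq\lambda I$, and likewise for $\bar H_t$. Any operator with $0\preceq\gamma H\preceq\lambda I$ satisfies
$$(2-\lambda)\gamma\langle u,Hu\rangle\le\|u\|^2-\|(I-\gamma H)u\|^2\le2\gamma\langle u,Hu\rangle. \tag{8}$$
Define $u_T=v$ and $u_t=(I-\gamma H_t)u_{t+1}$. Telescoping (8) gives
$$\gamma\sum_{t<T}\langle u_{t+1},H_tu_{t+1}\rangle\le\|v\|^2,\qquad\gamma\sum_{t<T}\langle\bar u_{t+1},\bar H_t\bar u_{t+1}\rangle\le\|v\|^2. \tag{9}$$

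### B.1 A deterministic bound on influences

**Lemma B.1.** *Let $q=\operatorname{softmax}(z)$ and $q'=\operatorname{softmax}(z+\Phi(x)w)$, where $R\|w\|\le1$. Then $H(x,q')\succeq e^{-1}H(x,q)$, and for all $u,D$,*
$$\langle u,(H(x,q')-H(x,q))D\rangle^2\le15\,\langle w,H(x,q)w\rangle\,Q_{x,q}(u,D),$$
*where $Q_{x,q}(u,D)=\frac12\sum_{i,j}q_iq_j\langle u,d_{ij}\rangle^2\langle D,d_{ij}\rangle^2$.*

*Proof.* The numbers $s_j=\langle w,\Phi(x)^*(e_j-q)\rangle$ have mean zero under $q$ and lie in an interval of length one. Their variance is $S=\langle w,H(x,q)w\rangle\le1/4$. We have $q'_j=q_je^{s_j}/Z$, where $Z=\sum_jq_je^{s_j}\ge1$.

In particular $q'\ge q/e$. This gives the first claim, because a variance is a minimum of second moments over all centers.

Next, $\chi^2:=\sum_jq_j(q'_j/q_j-1)^2=\operatorname{Var}_q(e^s)/Z^2\le e^2S$. Hence
$$\sum_{i,j}q_iq_j\Big(\frac{q_i'q_j'}{q_iq_j}-1\Big)^2=(1+\chi^2)^2-1\le30S .$$
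The second claim follows from (6) and Cauchy–Schwarz. ∎

Let $\theta^{aj}$ be the run in which $Y_a$ is replaced by $j$. Let $\theta^{a0}$ be the run in which the $a$-th term of (3) is omitted. Put $D_s^{aj}=\theta_s^{aj}-\theta_s^{a0}$. This difference does not depend on $Y_a$. It vanishes for $s\le t(a)$ and equals $\gamma g_{aj}$ at $s=t(a)+1$.

**Lemma B.2.** *Let $\varepsilon\le1/25$. For every data sequence, every $T$ and every $v$,*
$$\sum_{a,j}q_{aj}\langle v,D_T^{aj}\rangle^2\le2\gamma\|v\|^2, \tag{10}$$
$$\sum_{a,j}q_{aj}\big(\langle v,D_T^{aj}\rangle-\gamma\langle u_{t(a)+1},g_{aj}\rangle\big)^2\le82\,\varepsilon^2\gamma\|v\|^2. \tag{11}$$
*Moreover, $\theta_T^{aj}$ and $\theta_T^{a0}$ are within distance $\gamma R$ of $\theta_T$.*

*Proof.* Let $H_s[w]$ be the Hessian of the summed loss of batch $s$ at $\theta_s+w$. Fix $a$ and $j$, and put $t=t(a)$.

Let $w_s$ be either $\theta_s^{aj}-\theta_s$ or $\theta_s^{a0}-\theta_s$. Then $\|w_{t+1}\|\le\gamma R$, and for $s>t$,
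$$w_{s+1}=\Big(I-\gamma\int_0^1H_s[\tau w_s]\,d\tau\Big)w_s .$$
By (8), $\|w_s\|$ does not increase, which proves the last claim. Since $R\|w_s\|\le\varepsilon$, Lemma B.1 and (8) also give
$$\gamma\sum_{s>t}\langle w_s,H_sw_s\rangle\le e\gamma^2R^2. \tag{12}$$
By convexity, both bounds hold for $w_s(\tau)=\tau\theta_s^{aj}+(1-\tau)\theta_s^{a0}-\theta_s$, for every $\tau\in[0,1]$.

For $s>t$ we have $D^{aj}_{s+1}=\big(I-\gamma\int_0^1H_s[w_s(\tau)]\,d\tau\big)D_s^{aj}$. Telescoping $\langle u_s,D_s^{aj}\rangle$ shows that the difference inside (11) equals
$$E_{aj}=-\gamma\sum_{t<s<T}\int_0^1\big\langle u_{s+1},(H_s[w_s(\tau)]-H_s)D_s^{aj}\big\rangle\,d\tau .$$
Apply Lemma B.1 to each example, then Cauchy–Schwarz over the examples, then (12). This gives
$$E_{aj}^2\le15e\gamma^2R^2\cdot\gamma\sum_{s<T}\sum_{a'\in I_s}Q_{X_{a'},q_{a'}}(u_{s+1},D_s^{aj}).$$

We now induct on $T$, the case $T=0$ being trivial. Assume (10) at every horizon $s<T$, and use it in the directions $d_{il}(X_{a'})$. We obtain
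$$\sum_{a,j}q_{aj}\,Q_{X_{a'},q_{a'}}(u_{s+1},D_s^{aj})\le2\gamma R^2\,\langle u_{s+1},H(X_{a'},q_{a'})u_{s+1}\rangle .$$
With (9), this yields $\sum_{a,j}q_{aj}E_{aj}^2\le30e\,\varepsilon^2\gamma\|v\|^2$, which proves (11).

By (9) again, $\sum_{a,j}q_{aj}\gamma^2\langle u_{t(a)+1},g_{aj}\rangle^2\le\gamma\|v\|^2$. The triangle inequality now gives (10), since $(1+\sqrt{82}/25)^2<2$. ∎

### B.2 Revealing the data in reverse

Let $\mathcal G_a$ be generated by the examples $a,\dots,TB$, with $\mathcal G_{TB+1}$ trivial.

**Lemma B.3.** *Suppose that $p_j(x)\,\mathbb E[1/q_{t,j}(x)]\le\kappa$ for all $t<T$, all $j$ and almost all $x$. If $V_1,\dots,V_K$ are bounded functions of the data that do not depend on $Y_a$, then*
$$\mathbb E\big(\mathbb E[V_{Y_a}\mid\mathcal G_a]\big)^2\le\kappa\,\mathbb E\sum_jq_{aj}V_j^2 .$$

*Proof.* Let $\mathcal G'$ be generated by $X_a$ and $\mathcal G_{a+1}$. The left side equals $\mathbb E\sum_jp_j(X_a)\,(\mathbb E[V_j\mid\mathcal G'])^2$. By Cauchy–Schwarz,
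$$(\mathbb E[V_j\mid\mathcal G'])^2\le\mathbb E[1/q_{aj}\mid\mathcal G']\;\mathbb E[q_{aj}V_j^2\mid\mathcal G'] .$$
Since $\theta_{t(a)}$ is independent of $\mathcal G'$, we have $p_j(X_a)\,\mathbb E[1/q_{aj}\mid\mathcal G']\le\kappa$. ∎

For a bounded random variable $F=f(\theta_T)$, write $F^{aj}=f(\theta_T^{aj})$ and $F^{a0}=f(\theta_T^{a0})$. Since $F^{a0}$ does not depend on example $a$, the reverse martingale decomposition of $F$ is
$$F-\mathbb EF=\sum_a\big(U_a-\mathbb E[U_a\mid\mathcal G_{a+1}]\big),\qquad U_a=\mathbb E[F^{aY_a}-F^{a0}\mid\mathcal G_a]. \tag{13}$$
Its terms are orthogonal. Under the hypothesis of Lemma B.3, therefore,
$$\operatorname{Var}F\le\kappa\,\mathbb E\sum_{a,j}q_{aj}(F^{aj}-F^{a0})^2. \tag{14}$$

### B.3 Relative estimates for the softmax

**Lemma B.4.** *Let $\xi$ be centered, with $\mathbb Ee^{\langle v,\xi\rangle}\le e^{4\sigma^2\|v\|^2}$ for $\|v\|\le1/(2\sigma)$. Fix $x$ with $s:=\sigma r(x)\le1/32$, and fix $z\in\mathbb R^K$. Put*
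$$q=\operatorname{softmax}(z+\Phi(x)\xi),\quad q^\circ=\operatorname{softmax}(z),\quad h=\mathbb Eq,\quad\Delta_{ij}=\langle\xi,d_{ij}(x)\rangle .$$
*Then:*

*(i) $|\log(h_i/q_i^\circ)|\le4s^2$ and $h_i\,\mathbb E[1/q_i]\le e^{8s^2}$.*

*(ii) $\mathbb E\big[(q_iq_j-h_ih_j)^2/(q_iq_j)\big]\le Cs^2h_ih_j$.*

*(iii) $\big\|q_i-h_i-h_i\sum_jh_j\Delta_{ij}\big\|_{L^2}\le Cs^2h_i(1-h_i)$.*

*Proof.* Assume $s>0$, since otherwise $q$ is constant. We have $q_i^\circ/q_i=\sum_jq_j^\circ e^{-\Delta_{ij}}$. Every integer power is convex on $(0,\infty)$, so Jensen's inequality gives
$$\mathbb E(q_i/q_i^\circ)^n\le e^{4n^2s^2}\qquad\text{for integers }|n|\le8. \tag{15}$$
The cases $n=\pm1$, together with $\mathbb Eq_i\ge1/\mathbb E[1/q_i]$, prove (i).

For (ii), let $A=q_iq_j/(h_ih_j)$. The left side is $h_ih_j\,\mathbb E[A+A^{-1}-2]$. By Cauchy–Schwarz, (15) and (i), both $\mathbb EA$ and $\mathbb EA^{-1}$ are at most $e^{24s^2}$.

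For (iii), the hypothesis gives $\mathbb Ee^{|\Delta_{ij}|/(2s)}\le2e$. Hence
$$\|1-e^{-\Delta_{ij}}\|_{L^8}\le Cs,\qquad\|1-e^{-\Delta_{ij}}-\Delta_{ij}\|_{L^2}\le Cs^2 .$$
We use the identity $q_i-q_i^\circ=\sum_{j\ne i}q_iq_j^\circ(1-e^{-\Delta_{ij}})$. With Hölder's inequality and (15), it gives $\|q_i/q_i^\circ-1\|_{L^4}\le Cs$. By (i), it follows that $\|q_iq_j^\circ-h_ih_j\|_{L^4}\le Csh_ih_j$. Substituting back into the identity,
$$\Big\|q_i-q_i^\circ-\sum_{j\ne i}h_ih_j\Delta_{ij}\Big\|_{L^2}\le Cs^2\sum_{j\ne i}h_ih_j .$$
Centering does not increase the $L^2$ norm, and this proves (iii). ∎

### B.4 Proof of Theorem 4.1

**Part (a).** We induct on $T$, the case $T=0$ being trivial. Suppose (a) holds at all times $t<T$. Since $\sigma^2R^2=2m\varepsilon$ is small, Lemma B.4 applies at these times, with $z=b_t(x)+\Phi(x)\mathbb E\theta_t$. It gives
$$p_j(x)\,\mathbb E[1/q_{t,j}(x)]\le me^{16m\varepsilon}\le2m .$$
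So Lemma B.3 and (14) hold with $\kappa=2m$.

Take $F=e^{\langle v,\theta_T\rangle/2}$ with $\|v\|\le1/(2\sigma)$. Then $e^{\|v\|\gamma R}\le2$, and the last claim of Lemma B.2 gives
$$(F^{aj}-F^{a0})^2\le\tfrac12F^2\langle v,D_T^{aj}\rangle^2 .$$
By (10) and (14), $\operatorname{Var}F\le\sigma^2\|v\|^2\,\mathbb EF^2$. For $\Lambda(v)=\log\mathbb Ee^{\langle v,\xi_T\rangle}$, this implies
$$\Lambda(v)\le2\Lambda(v/2)+2\sigma^2\|v\|^2 .$$
Iterating, and using $2^n\Lambda(2^{-n}v)\to0$, we obtain $\Lambda(v)\le4\sigma^2\|v\|^2$.

**Part (b).** Unrolling the linear recursion gives
$$\langle v,\zeta_T\rangle=\gamma\sum_a\langle\bar u_{t(a)+1},\bar g_a-\mathbb E\bar g_a\rangle. \tag{16}$$
The vector $\bar u_{t(a)+1}$ is $\mathcal G_{a+1}$-measurable, and $\mathbb E[g_{aY_a}\mid\mathcal G_a]=\bar g_a$. Subtract (16) from (13) with $F=\langle v,\theta_T\rangle$. The result again has the form (13), with $U_a=\mathbb E[V_{aY_a}\mid\mathcal G_a]$ and
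$$V_{aj}=\langle v,D_T^{aj}\rangle-\gamma\langle\bar u_{t(a)+1},g_{aj}\rangle .$$
These variables do not depend on $Y_a$. Put $z_t=u_t-\bar u_t$ and $J_t=\langle z_{t+1},H_tz_{t+1}\rangle$. Lemma B.3 and (11) give
$$\mathbb E\langle v,\xi_T-\zeta_T\rangle^2\le2m\,\mathbb E\sum_{a,j}q_{aj}V_{aj}^2\le2\sigma^2\Big(82\varepsilon^2\|v\|^2+\gamma\sum_t\mathbb EJ_t\Big). \tag{17}$$

It remains to bound the last sum. We have $z_T=0$ and $z_t=(I-\gamma H_t)z_{t+1}+\gamma n_t$, where $n_t=(\bar H_t-H_t)\bar u_{t+1}$. Write $h_a=h_t(X_a)$ for $a\in I_t$, and put
$$S_t=\frac12\sum_{a\in I_t}\sum_{i,j}\frac{(q_{ai}q_{aj}-h_{ai}h_{aj})^2}{q_{ai}q_{aj}}\langle\bar u_{t+1},d_{ij}(X_a)\rangle^2 .$$
By (6) and Cauchy–Schwarz, $\langle y,n_t\rangle^2\le\langle y,H_ty\rangle S_t$ for every $y$. Taking $y=n_t$ gives $\gamma\|n_t\|^2\le S_t$. Taking $y=(I-\gamma H_t)z_{t+1}$ and using (8), we get
$$\|z_t\|^2\le\|z_{t+1}\|^2-\gamma J_t+2\gamma\sqrt{J_tS_t}+\gamma S_t\le\|z_{t+1}\|^2-\tfrac\gamma2J_t+3\gamma S_t .$$
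Summing over $t$ gives $\sum_tJ_t\le6\sum_tS_t$.

The iterate $\theta_t$ is independent of batch $t$ and all later batches. Conditioning on those batches and applying Lemma B.4(ii),
$$\mathbb ES_t\le C\sigma^2R^2\,\mathbb E\langle\bar u_{t+1},\bar H_t\bar u_{t+1}\rangle .$$
By (9), $\gamma\sum_t\mathbb EJ_t\le C\sigma^2R^2\|v\|^2$. Since $\varepsilon^2\le\sigma^2R^2$, part (b) follows from (17).

**Part (c).** The terms of (16) are orthogonal. For fixed $u$ and $a\in I_t$,
$$\alpha_t\,\mathbb E\langle u,H(X,h_t(X))u\rangle\le\operatorname{Var}\langle u,\bar g_a\rangle\le\beta_t\,\mathbb E\langle u,H(X,h_t(X))u\rangle .$$
For the upper bound, bound the variance by the second moment. For the lower bound, use the conditional variance given $X_a$, together with $H(x,p(x))\succeq\alpha_tH(x,h_t(x))$.

Batch $t$ therefore contributes between $\alpha_t$ and $\beta_t$ times $\gamma^2\,\mathbb E\langle\bar u_{t+1},\bar H_t\bar u_{t+1}\rangle$. By (8), this last quantity lies between $\gamma\omega_t/2$ and $\gamma\omega_t/(2-\lambda)$. ∎

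### B.5 Proof of Corollary 4.2

We have $\sum_jh_jd_{ij}(x)=v_i$ and $r(x)(1-h_i)\le\sqrt2\|v_i\|$. So (7) follows from Lemma B.4(iii) and Theorem 4.1(b). By Theorem 4.1(c) and $m\varepsilon\le c$, it implies
$$\operatorname{Var}q_{T,i}(x)\le Cm\gamma\,k(x,x)\,h_i^2\|h-e_i\|_2^2 .$$
Now sum over $i$, using the following bounds, valid for every probability vector $h$ and label $y$:
$$h_y^2\|h-e_y\|_2^2\le\sum_jh_j^2\|h-e_j\|_2^2\le2\|h-e_y\|_2^2. \tag{18}$$
The lower bound keeps one term. The upper bound follows from $\|h-e_j\|_2^2\le2$ and
$$2\sum_{j\ne y}h_j^2\le(1-h_y)^2+\sum_{j\ne y}h_j^2=\|h-e_y\|_2^2 .\qquad∎$$

## C Proofs of Theorem 3.2 and Corollary 3.3

By Assumption 3.1, we may discard a null set and suppose that $p_j(x)>0$ and $k(x,x)>0$ everywhere. Below, $X\sim\mu$ is independent of all runs.

### C.1 Comparing two runs

**Lemma C.1.** *Let $q_t$ and $\tilde q_t$ be predictors whose logits differ by $\Phi(x)\delta_t+o_t(x)$. Suppose that $(\delta_t,o_t,q_t,\tilde q_t)$ is independent of batch $t$, that $o_t(X)$ is integrable, and that*
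$$\delta_{t+1}=\delta_t-\gamma\sum_{a\in I_t}\Phi(X_a)^*\big(q_t(X_a)-\tilde q_t(X_a)\big).$$
*Then*
$$\sum_{t<T}\mathbb E\|q_t(X)-\tilde q_t(X)\|_1^2\le\frac{\mathbb E\|\delta_0\|^2}\eta+2\sum_{t<T}\mathbb E\langle o_t(X),q_t(X)-\tilde q_t(X)\rangle .$$

*Proof.* For $q=\operatorname{softmax}(z)$ and $\tilde q=\operatorname{softmax}(\tilde z)$, Pinsker's inequality gives
$$\langle z-\tilde z,q-\tilde q\rangle=D_{\rm KL}(q\|\tilde q)+D_{\rm KL}(\tilde q\|q)\ge\|q-\tilde q\|_1^2. \tag{19}$$
Also $\|\Phi(x)^*(q-\tilde q)\|\le\frac R2\|q-\tilde q\|_1$. Writing $y_a=q_t(X_a)-\tilde q_t(X_a)$ and expanding the square,
$$\|\delta_{t+1}\|^2\le\|\delta_t\|^2-(2-\lambda)\gamma\sum_{a\in I_t}\|y_a\|_1^2+2\gamma\sum_{a\in I_t}\langle o_t(X_a),y_a\rangle .$$
Take expectations and sum over $t$. ∎

### C.2 Proof of Theorem 3.2

**Step 1: an exactly calibrated run.** We define a run $(\theta'_t,q'_t)$ of (3) with deterministic offsets $b_t$, chosen recursively. Given the law of $\theta'_t$, let $b_t(x)$ minimize
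$$b\mapsto\mathbb E\log\sum_je^{b_j+\langle\theta_t',\phi_j(x)\rangle}-\langle p(x),b\rangle\qquad\text{over }\{b\in\mathbb R^K:b_K=0\}.$$
This function is strictly convex and coercive, so the minimizer is unique and measurable in $x$. The first-order condition is $\mathbb Eq'_t(x)=p(x)$. Every update therefore has mean zero, so $\mathbb E\theta_t'=0$ and
$$b_{t,i}(x)=\mathbb E\log\big(q'_{t,i}(x)/q'_{t,K}(x)\big). \tag{20}$$
Theorem 4.1 applies to this run at every horizon, with $m=\alpha_t=\beta_t=1$. Together with Lemma B.4(i), it gives, for all $t$,
$$\mathbb E\langle v,\theta_t'\rangle^2\le C\gamma\|v\|^2,\qquad\Big|b_{t,i}(x)-b_{t,j}(x)-\log\frac{p_i(x)}{p_j(x)}\Big|\le16\gamma r(x)^2\le1. \tag{21}$$

**Step 2: the limit laws.** Fix an orthonormal basis of $\mathcal H$, and let $P_N$ project onto its first $N$ vectors. By (21),
$$\sup_s\mathbb E\|\Phi(x)(I-P_N)\theta'_s\|_2^2\le C\gamma\sum_j\|(I-P_N)\phi_j(x)\|^2\xrightarrow[N\to\infty]{}0, \tag{22}$$
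both pointwise and in $L^1(\mu)$. By tightness and a diagonal argument, there are times $s_n\to\infty$ along which $P_N\theta'_{s_n}$ converges in law for every $N$. By (22), $\Phi(x)\theta'_{s_n}$ then converges in law, for every $x$, to some random vector $\Xi(x)$.

The sequence $b_{s_n}(x)$ is bounded. Each of its limit points satisfies $b_K=0$ and $\mathbb E\operatorname{softmax}(b+\Xi(x))=p(x)$. By (19), these equations have only one solution, which we call $b_\infty(x)$. Thus $q'_{s_n}(x)$ converges in law to
$$\nu_x:=\operatorname{Law}\big(\operatorname{softmax}(b_\infty(x)+\Xi(x))\big).$$

Next we show that shifting time by a fixed amount does not change this limit. Let $(\hat\theta,\hat q)$ be a copy of the calibrated run that first uses one extra independent batch and then the same batches as $\theta'$. Apply Lemma C.1 to $q'_t$ and $\hat q_{t+1}$, with
$$\delta_t=\theta_t'-\hat\theta_{t+1},\qquad o_t=b_t-b_{t+1}.$$
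Both predictors have mean $p$ and $o_t$ is deterministic, so the last sum in the lemma vanishes. Since $\|\delta_0\|\le\eta R$,
$$\sum_{t\ge0}\int W_1\big(\operatorname{Law}(q'_t(x)),\operatorname{Law}(q'_{t+1}(x))\big)^2d\mu(x)\le\eta R^2 .$$
The integrand therefore tends to zero for almost every $x$. For such $x$ and every fixed $t$, we conclude that
$$\operatorname{Law}(q'_{s_n+t}(x))\to\nu_x,\qquad b_{s_n+t}(x)\to b_\infty(x). \tag{23}$$
The second limit follows from the first and (20), since by (21) the log-odds at $x$ are bounded in $L^2$. By (21) and Assumption 3.1, $b_\infty$ is integrable and the second limit also holds in $L^1(\mu)$.

**Step 3: ordinary training tracks the calibrated run.** Fix $\tau>0$. By Assumption 3.1, there is a random vector $w\in\mathcal H$, independent of the data and taking finitely many values, such that
$$\mathbb E\|f_0(X)-b_\infty(X)-\Phi(X)w\|_\infty\le\tau .$$
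By (22), we can choose $N$ so that $\mathbb E\|\Phi(X)(I-P_N)\theta_s'\|_\infty\le\tau$ for all $s$.

Let the calibrated run use $s$ independent batches first, and then the same batches as the ordinary run $(\theta_t,q_t)$. Apply Lemma C.1 to $q_t$ and $q'_{s+t}$, with
$$\delta_t=\theta_t-\theta'_{s+t}+w+(I-P_N)\theta_s',\qquad o_t=f_0-b_{s+t}-\Phi w-\Phi(I-P_N)\theta_s' .$$
Here $\delta_0=w-P_N\theta_s'$. By (21), $\mathbb E\|\delta_0\|^2\le A_\tau$ for a constant $A_\tau$ that does not depend on $s$. Moreover,
$$\mathbb E\|o_t(X)\|_\infty\le2\tau+\mathbb E\|b_{s+t}(X)-b_\infty(X)\|_\infty .$$
Keep $T$ fixed and let $s=s_n\to\infty$. By (23) and dominated convergence,
$$\frac1T\sum_{t<T}\int W_1\big(\operatorname{Law}(q_t(x)),\nu_x\big)^2d\mu(x)\le\frac{A_\tau}{\eta T}+8\tau .$$
Letting $T\to\infty$ and then $\tau\to0$ proves (4).

**Step 4: the weights $\omega_t$ have full mass in the limit.** For the calibrated run, we claim that for almost every $x$ and every $v$ in the span of the $d_{ij}(x)$,
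$$\mathbb E\|\bar u_0\|^2\to0\qquad\text{as }T\to\infty. \tag{24}$$
The operators $\bar H_t$ are i.i.d. So $\bar u_0$ has the law of $y_T$, where $y_0=v$ and $y_{l+1}=(I-\gamma\bar H_l)y_l$.

Let $A=\gamma\,\mathbb E\bar H_0$, so that $0\preceq A\preceq I$. By (6) and $p>0$, each vector in $\ker A$ is orthogonal to all $d_{ij}(x)$ for almost every $x$. By separability, $d_{ij}(x)\perp\ker A$ for almost every $x$. For such $x$, we have $y_l\perp\ker A$ almost surely.

Write $y_{l+1}=(I-A)y_l-(\gamma\bar H_l-A)y_l$. The last term is a martingale difference. By (8), its second moment is at most
$$\mathbb E\|\gamma\bar H_ly_l\|^2\le\gamma\,\mathbb E\langle y_l,\bar H_ly_l\rangle\le\mathbb E\|y_l\|^2-\mathbb E\|y_{l+1}\|^2 .$$
Hence, for $n<T$,
$$\mathbb E\|y_T\|^2\le\mathbb E\|(I-A)^{T-n}y_n\|^2+\mathbb E\|y_n\|^2-\mathbb E\|y_T\|^2 .$$
The first term on the right tends to zero as $T\to\infty$, by the spectral theorem and dominated convergence. The decreasing limit $L$ of $\mathbb E\|y_T\|^2$ thus satisfies $2L\le\mathbb E\|y_n\|^2$ for every $n$. So $L=0$, which proves (24).

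**Step 5: properties of $\nu_x$.** Part (a) holds because every $q_t'(x)$ has mean $p(x)$.

For (b), take $v=\psi(x)\otimes(e_j-p(x))$, so that $\|v\|^2=k(x,x)\|p(x)-e_j\|_2^2$. By Theorem 4.1(c) and (24), all limit points of $\mathbb E\langle v,\zeta_T\rangle^2\big/(\gamma\|v\|^2/2)$ lie in
$$\Big[1,\frac2{2-\lambda}\Big]\subseteq[1,1+\lambda].$$
The error in (7) is at most $C\sqrt\varepsilon\cdot\sqrt\gamma\,p_j(x)\|v\|$. Taking $T=s_n\to\infty$ proves (b).

For (c), take $v=d_{ij}(x)$, so that $\gamma\|v\|^2/2=\gamma k(x,x)$. Given all the inputs, (16) is a sum of independent centered variables, each bounded by $\gamma R\|v\|$. By (8), its conditional variance $S$ satisfies
$$\frac\gamma2\big(\|v\|^2-\|\bar u_0\|^2\big)\le S\le\frac\gamma{2-\lambda}\|v\|^2 .$$
We use the mean central limit theorem (Goldstein, 2010): if $Z_a$ are independent and centered with total variance $S>0$, then
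$$W_1\Big(\operatorname{Law}\Big(\sum_aZ_a\Big),\mathcal N(0,S)\Big)\le\frac1S\sum_a\mathbb E|Z_a|^3 .$$
Here the right side is at most $\gamma R\|v\|$, and the case $S=0$ is trivial. Averaging over the inputs shows that the law of $\langle v,\zeta_T\rangle/\sqrt{\gamma k(x,x)}$ is within $W_1$-distance
$$C\big(\sqrt\varepsilon+\lambda+\mathbb E\|\bar u_0\|/\|v\|\big)$$
of $\mathcal N(0,1)$. By (21) and Theorem 4.1(b),
$$\Big\|\log\frac{q'_{T,i}(x)}{q'_{T,j}(x)}-\log\frac{p_i(x)}{p_j(x)}-\langle v,\zeta_T\rangle\Big\|_{L^2}\le C\sqrt\varepsilon\sqrt{\gamma k(x,x)} .$$
Let $T=s_n\to\infty$. Part (c) follows from (24) and the lower semicontinuity of $W_1$ under weak convergence. ∎

### C.3 Proof of Corollary 3.3

A nonnegative sequence whose averages tend to zero tends to zero along a set of density one. Apply this to (4). Along that set, $h_t(x)$ and $\operatorname{Vari}_t(x)$ converge in $\mu$-measure to the mean and total variance of $\nu_x$. The factor multiplying $\rho_t(x)$ in (5) has a positive limit. Summing Theorem 3.2(b) over $j$ and enlarging $C$ gives the bounds on $\rho_t(x)$. The second claim follows from (18). ∎

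## D Proof of Proposition 3.4

Let $\mu$ be uniform on $x_1,\dots,x_4$. For a small $\delta>0$, let $\psi$ take the values $(1,0)$, $(\delta,0)$, $(0,1)$ and $(0,\delta)$ on these inputs. Write $S$ for the logistic function and $p=p_1$.

The log-odds $w_t$ at $x_1$ is a Markov chain, and so is the log-odds at $x_3$. Each has the form
$$w_{t+1}=w_t-2\eta\,g_t,\qquad g_t=a(X)\big(S(a(X)w_t)-\mathbf 1\{Y=1\}\big),$$
where $a(\cdot)$ is the corresponding coordinate of $\psi$ and $(X,Y)$ is a fresh example. The function $G(w)=\mathbb E[g_t\mid w_t=w]$ is strictly increasing. Suppose it vanishes at $w^*$, and put
$$H=G'(w^*),\qquad N=\mathbb E[g_t^2\mid w_t=w^*],\qquad u_t=w_t-w^* .$$

**The small-step limit.** The following computation is classical (see Pflug, 1986). Its constants may depend on $\delta$. Let $V(u)=\cosh(u/\sqrt{2\eta})$. We have $|g_t|\le1$, and $G(w^*+u)$ has the sign of $u$ and modulus at least $c_\delta\min(|u|,1)$. For small $\eta$, Taylor's formula gives
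$$\mathbb E[V(u_{t+1})\mid u_t]\le(1+2\eta)V(u_t)-\sqrt{2\eta}\,G(w_t)\sinh\frac{u_t}{\sqrt{2\eta}}\le(1-2\eta)V(u_t)+O(\eta).$$
For the last step, treat separately the cases where $|u_t|$ is above and below a large multiple of $\sqrt\eta$. Hence $\mathbb Eu_t^4=O(\eta^2)$ for large $t$. Expanding the recursion then gives
$$\mathbb Eu_{t+1}=(1-2\eta H)\,\mathbb Eu_t+O(\eta^2),\qquad\mathbb Eu_{t+1}^2=(1-4\eta H)\,\mathbb Eu_t^2+4\eta^2N+O(\eta^{5/2}).$$
So $\operatorname{Var}w_t=\eta N/H+O(\eta^{3/2})$ for large $t$. For $K=2$ and $k(x,x)=1$, definition (5) reads $\rho_t=\operatorname{Var}S(w_t)\big/(\eta\,h_{t,1}^2h_{t,2}^2)$. Linearizing $S$ at $w^*$, we obtain
$$\rho_t=N/H+O(\sqrt\eta).$$

**The first pair of inputs.** Choose $w^*$ with $S(w^*)=1-\delta/4$, and set
$$p(x_1)=1-\delta^2,\qquad p(x_2)=S(\delta w^*)-\tfrac14+\delta .$$
Then $G(w^*)=0$. For small $\delta$, we have $N\le\delta^2$ and $H\ge\delta/32$.

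**The second pair of inputs.** Choose $w^*=1/\delta$, and set
$$p(x_3)=S(1/\delta)-\delta/4,\qquad p(x_4)=S(1)+\tfrac14 .$$
Again $G(w^*)=0$. For small $\delta$, we now have $N\ge\delta/32$ and $H\le\delta^2$.

All four probabilities lie in $(0,1)$. The ratio $N/H$ is at most $32\delta$ at $x_1$ and at least $1/(32\delta)$ at $x_3$. Taking $\delta$ small, and then $\eta$ small, proves the proposition. ∎
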